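\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\textbf{A Short Covering Proof of the Approximation Theorem for Function-Preserving Neural Network Operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saini recently constructed neural network operators that reproduce a given strictly positive continuous function on a compact interval. For smooth symmetric sigmoids satisfying concavity and decay conditions, and deformations within $O(1/m)$ of the identity, Saini proved uniform convergence and an error bound in terms of the modulus of continuity. We give a short, self-contained proof of both results, with the same hypotheses and the same constant. Up to a common factor, the kernel weights are the masses of intervals that cover the real line twice. This observation replaces the usual study of the shape, decay and localization of the kernel, and a classical averaging step finishes the proof. The same covering gives uniform convergence for every continuous non-decreasing sigmoid $\rho$ with $\rho(-1)<\rho(0)<\rho(1)$, provided that the deformations tend uniformly to the identity.
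\end{abstract}

\begin{keyword}
Neural network operators\sep Sigmoidal function\sep Function preservation\sep Uniform convergence\sep Modulus of continuity.
\MSC[2020] 41A25\sep 41A30\sep 41A36.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\emph{Neural network operators} (NNOs) approximate a function by a network whose coefficients are read directly from its samples. They go back to Cardaliaguet and Euvrard~\cite{CE}, and their rates of convergence were studied by Anastassiou~\cite{An}. For a sigmoidal function $\rho$ and an interval $\mathcal D=[c,d]$, Costarelli and Spigler~\cite{CS} considered
\begin{equation}\label{eq:classical}
F_m(f;v)=\frac{\sum_{j\in J_m}\varrho_\rho(mv-j)\,f(j/m)}{\sum_{j\in J_m}\varrho_\rho(mv-j)},
\qquad
\varrho_\rho(y)=\frac{\rho(y+1)-\rho(y-1)}2,
\end{equation}
where $J_m=\mathbb Z\cap[mc,md]$. Coroianu, Costarelli and Kadak~\cite{CCK} related the error of these operators to the decay of $\rho$, and Costarelli and Piconi~\cite{CP} gave an asymptotic analysis that uses the moments of $\varrho_\rho$.

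A second line of work modifies positive operators so that they fix chosen functions. Aral, C\'ardenas-Morales and Garrancho~\cite{ACG} did this for Bernstein operators and exponentials, by combining a weight with a deformation of the variable. Saini~\cite{Sa} introduced NNOs of a similar form,
\[
T_m^{(g)}(f;v)=g(v)\,F_m\big(f/g;\,a_m(v)\big),
\]
where $g>0$ is continuous and $a_m$ lies within $O(1/m)$ of the identity. Under conditions (P1)--(P4) below, the main result of~\cite{Sa} (Theorems~3.9 and~3.12 there) states that $T_m^{(g)}f\to f$ uniformly for continuous $f$, with error at most an explicit multiple of $\omega(f/g,1/m)$.

That proof rests on properties of the kernel quoted from~\cite{CS,CS2,CP}: a localization property, a lower bound for the denominator, and the finiteness of a discrete moment. In the standard treatment, the lower bound comes from showing that $\varrho_\rho$ is even and unimodal, and the other two come from a pointwise decay estimate for $\varrho_\rho$. Convergence is then proved by separating near and far nodes, and the rate by a second argument. The separation of nodes can be omitted, since the rate implies convergence, but the analysis of the kernel remains.

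We replace that analysis by one observation. The number $2\varrho_\rho(y)$ is the mass that the probability density $\rho'$ gives to $(y-1,y+1]$, and the integer translates of this interval cover the line exactly twice. Both constants in the error bound can be estimated directly from these intervals. No unimodality, decay estimate or localization property of the kernel is needed, and we quote no result from the papers above. The proof consists of Lemma~\ref{lem:cover} and the few lines proving Theorems~\ref{thm:basic} and~\ref{thm:main}. Theorem~\ref{thm:general} is a by-product: convergence persists for continuous non-decreasing sigmoids with $\rho(-1)<\rho(0)<\rho(1)$, however slowly $a_m$ tends uniformly to the identity.

The final averaging step is not new. It is the classical argument of Popoviciu~\cite{Po} and Shisha and Mond~\cite{SM}, and it is also used in~\cite{Sa}. The double covering is a weighted form of the familiar telescoping proof that $\sum_j\varrho_\rho(x-j)=1$; see~\cite{CS}, and see Acu and Ra\c sa~\cite{AR} for related interval averages and telescoping sums.

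\section{Preliminaries}

Let $\mathcal D=[c,d]$ with $c<d$, and give $C(\mathcal D)$ the supremum norm. For $h\in C(\mathcal D)$, put
\[
\omega(h,\delta)=\sup\{|h(u)-h(v)|:\ u,v\in\mathcal D,\ |u-v|\le\delta\}.
\]
Uniform continuity gives $\omega(h,\delta)\to0$ as $\delta\to0$. Cutting the segment from $u$ to $v$ into $\lceil m|u-v|\rceil$ equal parts gives
\begin{equation}\label{eq:mod}
|h(u)-h(v)|\le(1+m|u-v|)\,\omega(h,1/m),\qquad u,v\in\mathcal D,\ m\in\mathbb N.
\end{equation}

Throughout, $\rho:\mathbb R\to\mathbb R$ is non-decreasing and \emph{sigmoidal}, that is, it has limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Its kernel $\varrho_\rho\ge0$ is given by~\eqref{eq:classical}. The hypotheses of~\cite{Sa} are:
\begin{enumerate}
\item[(P1)] $\rho(t)+\rho(-t)=1$ for all $t$;
\item[(P2)] $\rho$ is increasing, of class $C^2$, and concave on $[0,\infty)$;
\item[(P3)] $\rho(t)=O(|t|^{-1-\beta})$ as $t\to-\infty$, for some $\beta>1$;
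\item[(P4)] $\rho'$ is bounded.
\end{enumerate}
Condition (P4) will not be used.

\begin{definition}
The two constants attached to the kernel are
\[
c_0=\min_{|y|\le1}\varrho_\rho(y),\qquad
\mathcal M_1(\varrho_\rho)=\sup_{x\in\mathbb R}\sum_{j\in\mathbb Z}\varrho_\rho(x-j)\,|x-j|.
\]
\end{definition}

\begin{lemma}\label{lem:cover}
If $\rho$ satisfies \textup{(P1)--(P3)}, then
\[
c_0\ge\frac{\rho(1)-\rho(0)}2>0,\qquad
\mathcal M_1(\varrho_\rho)\le1+2\int_{-\infty}^0\rho(t)\,dt<\infty.
\]
\end{lemma}

\begin{proof}
The function $\rho'$ is an even probability density, and
\begin{equation}\label{eq:mass}
\varrho_\rho(y)=\frac12\int_{I_y}\rho'(t)\,dt,\qquad I_y:=(y-1,y+1].
\end{equation}
If $|y|\le1$, then $I_y$ contains $(-1,0]$ or $(0,1]$, each of mass $\rho(1)-\rho(0)$. This mass is positive, since otherwise concavity would keep $\rho\le\frac12$ on $[1,\infty)$.

Next, $|y|\le1+|t|$ for $t\in I_y$. The intervals $I_{x-j}$ with $j$ even partition $\mathbb R$, and so do those with $j$ odd. Hence
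\[
\sum_{j\in\mathbb Z}\varrho_\rho(x-j)\,|x-j|
\le\frac12\sum_{j\in\mathbb Z}\int_{I_{x-j}}(1+|t|)\rho'(t)\,dt
=1+\int_{\mathbb R}|t|\rho'(t)\,dt.
\]
By evenness, integration by parts and (P3), the last integral equals $2\int_{-\infty}^0\rho(t)\,dt$ and is finite.
\end{proof}

\section{Approximation by Function-Preserving Neural Network Operators}

Fix a strictly positive $g\in C(\mathcal D)$, with minimum $m_g$ and maximum $M_g$, and write $f_g=f/g$. Let $a_m:\mathcal D\to\mathcal D$ be continuous maps such that
\begin{equation}\label{eq:am}
m\,\|a_m-\mathrm{Id}\|_\infty\le C_a,\qquad m\in\mathbb N.
\end{equation}
We consider every $m\in\mathbb N$ for which $J_m=\mathbb Z\cap[mc,md]$ is non-empty. This condition is implicit in~\cite{Sa}, because the operator is otherwise undefined. It holds whenever $m(d-c)\ge1$.

\begin{definition}[Saini~\cite{Sa}]
For $f\in C(\mathcal D)$ and $v\in\mathcal D$, set $x=m\,a_m(v)$ and
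\begin{equation}\label{eq:T}
T_m^{(g)}(f;v)=g(v)\sum_{j\in J_m}w_j\,f_g(j/m),
\qquad
w_j=\frac{\varrho_\rho(x-j)}{\sum_{k\in J_m}\varrho_\rho(x-k)}.
\end{equation}
\end{definition}

We begin by checking that the definition makes sense.

\begin{theorem}\label{thm:basic}
Assume \textup{(P1)--(P3)}. The weights in~\eqref{eq:T} are well defined, and
\begin{equation}\label{eq:w}
\sum_{j\in J_m}w_j=1,\qquad 0\le w_j\le\frac{\varrho_\rho(x-j)}{c_0}.
\end{equation}
Thus $T_m^{(g)}$ is a positive linear operator on $C(\mathcal D)$ that fixes $g$ and has norm at most $M_g/m_g$.
\end{theorem}

\begin{proof}
Since $x\in[mc,md]$, some $k\in J_m$ has $|x-k|\le1$. The denominator is therefore at least $c_0>0$. This gives~\eqref{eq:w} and the continuity of $w_j$ in $v$. The other assertions can be read from~\eqref{eq:T}.
\end{proof}

We now prove the main result of~\cite{Sa}, obtaining convergence and its rate together.

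\begin{theorem}\label{thm:main}
Assume \textup{(P1)--(P3)} and~\eqref{eq:am}. For every $f\in C(\mathcal D)$ and every $m$ with $J_m\ne\emptyset$,
\begin{equation}\label{eq:main}
\|T_m^{(g)}f-f\|_\infty\le M_g\left(\frac{\mathcal M_1(\varrho_\rho)}{c_0}+C_a+1\right)\omega\!\left(f_g,\frac1m\right).
\end{equation}
The constant is finite, and $T_m^{(g)}f\to f$ uniformly on $\mathcal D$.
\end{theorem}

\begin{proof}
By~\eqref{eq:am}, $|j-mv|\le|x-j|+C_a$. So~\eqref{eq:mod} and~\eqref{eq:w} give
\begin{align}
|T_m^{(g)}(f;v)-f(v)|
&\le M_g\sum_{j\in J_m}w_j\,|f_g(j/m)-f_g(v)|\label{eq:avg}\\
&\le M_g\Big(1+C_a+\sum_{j\in J_m}w_j\,|x-j|\Big)\,\omega(f_g,1/m).\notag
\end{align}
By~\eqref{eq:w}, the last sum is at most $\mathcal M_1(\varrho_\rho)/c_0$, which is finite by Lemma~\ref{lem:cover}. Finally, $\omega(f_g,1/m)\to0$.
\end{proof}

\begin{corollary}[Logarithmic and exponential preservation]
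Assume \textup{(P1)--(P3)} and~\eqref{eq:am}. Theorems~\ref{thm:basic} and~\ref{thm:main} apply to
\begin{enumerate}
\item[(i)] $g(v)=\ln(1+\mu+v)$, where $\mu+c>0$, with $M_g=\ln(1+\mu+d)$;
\item[(ii)] $g(v)=e^{\lambda v}$, where $\lambda>0$, with $M_g=e^{\lambda d}$.
\end{enumerate}
\end{corollary}

This completes the proof of the theorems of~\cite{Sa}. Applying the covering directly to the modulus of continuity shows that convergence needs no symmetry, differentiability, concavity or rate of decay.

\begin{theorem}\label{thm:general}
Let $\rho$ be a continuous non-decreasing sigmoidal function with $\rho(-1)<\rho(0)<\rho(1)$. In place of~\eqref{eq:am}, assume only that $\varepsilon_m:=\|a_m-\mathrm{Id}\|_\infty\to0$. Then $c_0>0$, and for $f\in C(\mathcal D)$ and $J_m\ne\emptyset$,
\begin{equation}\label{eq:general}
\|T_m^{(g)}f-f\|_\infty\le\frac{M_g}{c_0}\int_{\mathbb R}\omega\!\left(f_g,\ \varepsilon_m+\frac{1+|t|}m\right)d\rho(t).
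\end{equation}
The right-hand side tends to $0$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:mass} holds with the probability measure $d\rho(t)$ in place of $\rho'(t)\,dt$. Both $(-1,0]$ and $(0,1]$ have positive mass, so $c_0>0$ and~\eqref{eq:w} follow as before. For $t\in I_{x-j}$ we have $|j/m-v|\le\varepsilon_m+(1+|t|)/m$, and therefore
\[
w_j\,|f_g(j/m)-f_g(v)|\le\frac1{2c_0}\int_{I_{x-j}}\omega\!\left(f_g,\ \varepsilon_m+\frac{1+|t|}m\right)d\rho(t).
\]
Insert this in~\eqref{eq:avg}. No point lies in more than two of the intervals, which gives~\eqref{eq:general}. The integrand is at most $2\|f_g\|_\infty$ and tends to $0$ for each $t$, so dominated convergence finishes the proof.
\end{proof}

\begin{remark}
Let $\rho$ be as in Theorem~\ref{thm:general}, and put $E=\int_{\mathbb R}|t|\,d\rho(t)$. The proof of Lemma~\ref{lem:cover} gives $\mathcal M_1(\varrho_\rho)\le1+E$. Hence, under~\eqref{eq:am}, estimate~\eqref{eq:main} holds with a finite constant whenever $E<\infty$.

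This condition on $E$ cannot be weakened. Take $\mathcal D=[0,1]$, $a_m=\mathrm{Id}$ and $f(u)=u\,g(u)$, so that $\omega(f_g,1/m)=1/m$. The covering shows that the denominator in~\eqref{eq:T} is at most $1$. Thus
\[
m\sum_{v\in\{0,1\}}\frac{|T_m^{(g)}(f;v)-f(v)|}{g(v)}\ge\sum_{|k|\le m}|k|\,\varrho_\rho(k).
\]
Since $|k|\ge|t|-1$ on $I_k$, the right-hand side increases to a limit of at least $E-1$. If $E=\infty$, the error is therefore not $O(\omega(f_g,1/m))$.
\end{remark}

\section{Examples}

\subsection{Logistic and Hyperbolic Tangent Sigmoids}
Let $\rho(t)=(1+e^{-\kappa t})^{-1}$ with $\kappa>0$. The values $\kappa=1$ and $\kappa=2$ give the two sigmoids used in the experiments of~\cite{Sa}. Direct calculation yields
\[
\varrho_\rho(y)=\frac{\sinh\kappa}{2(\cosh\kappa y+\cosh\kappa)},\qquad
c_0=\frac{\tanh\kappa}4,\qquad
\int_{-\infty}^0\rho(t)\,dt=\frac{\ln2}\kappa.
\]
Under~\eqref{eq:am}, Lemma~\ref{lem:cover} and Theorem~\ref{thm:main} give the closed-form bound
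\[
\|T_m^{(g)}f-f\|_\infty\le M_g\left(\frac{4(\kappa+2\ln2)}{\kappa\tanh\kappa}+C_a+1\right)\omega\!\left(f_g,\frac1m\right).
\]

\subsection{Slowly Decaying and Asymmetric Sigmoids}
The function $\frac12+\frac1\pi\arctan t$ violates (P3), and the Gompertz function $\exp(-e^{-t})$ violates (P1). Both are continuous, strictly increasing and sigmoidal. Theorem~\ref{thm:general} therefore gives $T_m^{(g)}f\to f$ uniformly for every $f\in C(\mathcal D)$, provided that $a_m\to\mathrm{Id}$ uniformly.

\section{Conclusion}

The approximation theorem of~\cite{Sa} needs only two facts about its non-negative kernel: a positive minimum on $[-1,1]$ and a finite first discrete moment. Both follow from writing the kernel as half the mass of an interval of length two. One averaging step then gives uniform convergence and the error bound with its original constant. The same intervals bound that constant explicitly in terms of $\rho$, and they give convergence under the weaker hypotheses of Theorem~\ref{thm:general}.

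\end{document}
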